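# THE COST OF TESTING BACKWARD STABILITY FOR CONSTRAINED AND UNCONSTRAINED LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We study the cost of deciding whether an approximate least squares solution has normwise backward error at most $u$ or at least $\tau\ge100u$, for normalized data and an $m\times n$ matrix $A$ with $m>n$. Consider first the unconstrained problem and least squares over a sphere, with $A$ of full rank and $\|A^+\|_2\le\kappa$. We show that, up to constants, $\min\{n,\,u/\tau^2,\,\sqrt\kappa\,u/\tau\}$ products of vectors with $A$, $A^+$ and their transposes are necessary and sufficient. The lower bound holds for randomized tests, although one such product solves the unconstrained problem. With $p<n$ equality constraints $Bx=d$, order $\min\{p,1/\tau\}$ products with $A$, $B$ and their transposes are necessary even when $u=0$. We give a test that matches this bound to within logarithmic factors when $p\ge n/2$.

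We also treat arbitrary algorithms in exact real arithmetic. For the first two problems $O(mn)$ operations suffice when $\tau$ is a large multiple of $\sqrt u$, but order $n^\omega$ are needed once $\tau/\sqrt u$ falls below a threshold depending on $n$, where $\omega$ is the exponent of matrix multiplication. Hence every estimate of the backward error that is guaranteed to within a data-independent factor costs order $n^\omega$ operations, even for triangular $A$.

*AMS subject classification:* 65F20, 65Y20, 68Q17.

*Key words:* Least squares problem, equality constraints, least squares minimization over a sphere, backward error, lower bounds, matrix–vector products, matrix multiplication.

## 1 Introduction.

A backward error can serve as a test of a computed solution only if one can afford to evaluate it. For a linear system a single residual suffices [20], so checking a solution is much cheaper than finding it. We show that least squares problems behave differently, and we determine by how much.

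We consider the three problems

$$\text{LS}:\ \min_x\|b-Ax\|_2,\qquad \text{LSS}:\ \min_{\|x\|_2\le\alpha}\|b-Ax\|_2,\qquad \text{LSE}:\ \min_{Bx=d}\|b-Ax\|_2,$$

where $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{p\times n}$ and $m>n>p$.

Waldén, Karlson and Sun [23] found the LS backward error exactly, and much subsequent work has sought a cheap substitute for their formula. The known substitutes are of two kinds. Stewart's bounds [22] and the $O(mn)$ bounds of Karlson and Waldén [16] are inexpensive, but can be weak by an arbitrarily large factor; see also [13]. The Karlson–Waldén estimate [12, 16], Gu's estimate [14] and the sketched estimates in [11, 15] are reliable, but they factorize a matrix of order at least $n$. Hallman [15] has recently asked again for accurate, inexpensive upper bounds.

Cox and Higham [6], motivated by software testing, derived backward error bounds for the LSE and LSS problems, and noted that these bounds are costly to evaluate. Later work includes an optimal bound for the LSS problem [19] and linearized estimates for equality constrained problems [10]. To our knowledge, no lower bound beyond the cost of reading the data has been proved for estimating any of the three backward errors.

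Call an algorithm a $(u,\tau)$-*test* if it accepts when the backward error is at most $u$ and rejects when it is at least $\tau$. For data normalized as in Section 2, and $100u\le\tau\le1$, we prove the following.

1. For the LS and LSS problems with $\|A^+\|_2\le\kappa$, the best test uses, up to constants,
$$\min\{n,\ u/\tau^2,\ \sqrt\kappa\,u/\tau\}$$
products with $A$, $A^+$ and their transposes (Theorem 4.3). So with no bound on $\kappa$, a fixed number of products can confirm half of the digits of backward accuracy and no more, even with an exact LS solver at hand.

2. For the LSE problem, with all four of $A,b,B,d$ perturbed, order $\min\{p,1/\tau\}$ products with $A$, $B$ and their transposes are necessary, even to recognize the exact solution. Order $\min\{n,1/\tau\}$ products suffice, up to logarithmic factors (Theorem 5.2).

3. The square root threshold persists for arbitrary algorithms in exact real arithmetic. An LS or LSS test needs only $O(mn)$ operations if $\tau\ge C\sqrt u$. It needs order $n^\omega$ operations if $\tau\le\gamma_n\sqrt u$, for a certain $\gamma_n>0$, even when $A$ is triangular (Theorem 4.4). An LSE test needs order $p^\omega$ operations for all sufficiently small $\tau$, whatever the value of $u$ (Theorem 5.3).

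In particular, for $m=O(n)$, an estimate that combines an $O(mn)$ cost with a guaranteed factor would imply $\omega=2$.

Our methods have two sources. The lower bounds on products use the hidden random matrix technique of Braverman, Hazan, Simchowitz and Woodworth [3]; for recent lower bounds on *solving* linear systems by products see [8, 9]. Arithmetic lower bounds in terms of matrix multiplication for computation trees go back to [5, 18]. We adapt the argument of Andrews and Forbes [2] and Andrews [1] for multiples of the determinant, so as to allow square roots, branching, randomization and a gap between the accepted and rejected inputs.

In Section 2 we define the backward errors and the two models of computation. Section 3 contains two lemmas on the difficulty of detecting singularity. We treat the LS and LSS problems in Section 4 and the LSE problem in Section 5.

## 2 Backward errors and tests.

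Throughout, $\|\cdot\|$ is the 2-norm, and $c$ and $C$ denote positive absolute constants. For an approximate solution $y$ we write
$$r=b-Ay,\qquad \phi=\|r\|,\qquad r_B=d-By .$$
In the LS and LSS problems $A$ has full column rank.

The backward errors $\eta$, $\beta_S$ and $\beta_E$ for the LS, LSS and LSE problems are the infima of, respectively,
$$\|[E\ \ f]\|_F,\qquad \big(\|[E\ \ f]\|_F^2+|\Delta\alpha|^2\big)^{1/2},\qquad \left\|\begin{bmatrix}E&f\\F&g\end{bmatrix}\right\|_F$$
over the perturbations $E,f,F,g,\Delta\alpha$ of $A,b,B,d,\alpha$ that make $y$ an exact solution.

We consider only *normalized* instances, meaning that $\|y\|=1$, $\|A\|\le3$ and $\|B\|\le3$. Any instance with $y\ne0$ can be scaled to this form. The scaling amounts to giving right-hand side perturbations the weight $\theta=1/\|y\|$, in the notation of [6, 23].

Our lower bounds do not depend on these conventions. A matrix perturbation $H$ enters the optimality conditions only through $Hy$ and $H^Tz$ for one vector $z$. It can therefore be replaced by $Hyy^T+zz^+H(I-yy^T)$, whose Frobenius norm is at most $\sqrt2\|H\|$. In our hard instances $A,b,B,d$ all have norms in $[1,3]$, so on those instances our backward errors agree, up to absolute constants, with the relative 2-norm measure of [6].

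Let $0\le u<\tau\le1$. A randomized $(u,\tau)$-test must give the required answer with probability at least $2/3$ on each instance. We measure its worst-case cost in two ways.

- **Queries.** The vectors $b,d,y$ and the scalar $\alpha$ are given, but the matrices are available only through adaptively chosen matrix–vector products. For the LS and LSS problems a query is a product with $A$, $A^T$, $A^+$ or $(A^+)^T$. For the LSE problem it is a product with $A$, $A^T$, $B$ or $B^T$. All other computation is free.

- **Operations.** All entries of the data are given. An algorithm is a tree whose nodes perform $+,-,\times,/,\sqrt{\ }$ exactly on inputs, real constants and earlier results, or branch on a sign. Its cost is its depth. A randomized algorithm is a probability distribution on such trees.

We now reduce the backward errors to problems about vectors. Let $\mathcal C$ be one of the cones $\{0\}$ and $\{\xi y:\xi\ge0\}$, and put
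$$\psi_{\mathcal C}=\min\{\|[E\ \ f]\|_F:(A+E)^T(r+f-Ey)\in\mathcal C\}.$$
Following [6], we denote the two values by $\psi_0$ and $\psi_+$. The optimality conditions give
$$\eta=\psi_0,\qquad \beta_S^2=\min\{\psi_0^2+\max(1-\alpha,0)^2,\ \psi_+^2+(1-\alpha)^2\}.\tag{2.1}$$
If $\phi=0$ then $\psi_{\mathcal C}=0$. Otherwise define $G(x,a)^2=\|x\|^2+\|a-A^Tx\|^2/\phi^2$, for which
$$\min_xG(x,a)^2=a^T(A^TA+\phi^2I)^{-1}a,\tag{2.2}$$
and let
$$\nu_{\mathcal C}=\min_{w\in\mathcal C}\min_xG(x,A^Tr-w).$$
For $\mathcal C=\{0\}$ this is a form of the Karlson–Waldén estimate, and the next lemma is known in that case, with better constants [12].

LEMMA 2.1. *For either cone, $\nu_{\mathcal C}/3\le\psi_{\mathcal C}\le3\nu_{\mathcal C}$.*

PROOF. We omit the subscript. The choice $E=ry^T/2$, $f=-r/2$ shows that $\psi\le\phi/\sqrt2$.

For optimal $E$ and $f$, put $x=Ey-f$, $v=r-x$ and $w=(A+E)^Tv\in\mathcal C$. Then $\|x\|\le\sqrt2\psi\le\phi$ and $\|A^Tv-w\|=\|E^Tv\|\le2\phi\psi$. Hence $\nu^2\le6\psi^2$.

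Conversely, let $x$ and $w$ attain $\nu$. If $\nu\ge\phi/2$ then $\psi\le2\nu$. Otherwise $v=r-x$ has norm at least $\phi/2$. The perturbations
$$E=-v(A^Tv-w)^T/\|v\|^2,\qquad f=Ey-x$$
are then feasible, with $\|E\|_F\le2\nu$ and $\|f\|\le\sqrt5\,\nu$. □

For the LSE problem let $K=\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$, and partition $z\in\mathbb R^{m+p}$ as $z=(v,\xi)$. Recall that $y$ is a solution exactly when $r_B=0$ and $K^T(r,\xi)=0$ for some $\xi$.

LEMMA 2.2. *If $\beta_E<e$ then $\|r_B\|\le\sqrt2e$, and some $z=(v,\xi)$ satisfies*
$$\|v-r\|\le\sqrt2e,\qquad \|K^Tz\|\le e\|z\|.$$
*Conversely, $\beta_E\le\|r\|+\|r_B\|$, and every $z=(v,\xi)\ne0$ gives*
$$\beta_E\le\|v-r\|+\|r_B\|+\sqrt2\,\|K^Tz\|/\|z\|.\tag{2.3}$$

PROOF. Put $H=\left[\begin{smallmatrix}E\\F\end{smallmatrix}\right]$. A perturbation is feasible exactly when $r_B=Fy-g$ and $(K+H)^Tz=0$ for some $z$ with $v=r+f-Ey$. This gives the first statement. For the second, take $H=-zz^+K$ and $(f,g)=Hy+(v-r,-r_B)$. The choice $z=0$ gives the bound $\|r\|+\|r_B\|$. □

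## 3 Detecting singularity.

All our lower bounds come from hiding a $k\times k$ matrix $M$ in the data, in such a way that the backward error reveals whether $M$ is singular. We need one lemma for each model.

Let $\|M\|\le1$. Call $M$ *regular* if
$$\|M^{-1}\|\le360k,\qquad \|M^{-T}e_1\|\le120\sqrt k .$$
Call $M$ *degenerate* if its first row is a linear combination of the others and it has a unit null vector $z$ with $|z_1|\ge1/(40\sqrt k)$.

LEMMA 3.1. *Let $k\ge40$. A randomized algorithm that distinguishes regular from degenerate matrices with probability at least $2/3$ needs more than $k/20$ products with $M$ and $M^T$.*

PROOF. Let $\mathcal G_k$ be the law of a $k\times k$ standard Gaussian matrix. Let $\mathcal S_k$ be the law of $Q\left[\begin{smallmatrix}Z\\0\end{smallmatrix}\right]$, where $Z$ is $(k-1)\times k$ standard Gaussian and $Q$ is an independent Haar orthogonal matrix. Both laws are invariant under left and right orthogonal transformations, and therefore under transposition. We draw $X$ from one of them and set $M=X/(3\sqrt k)$.

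Under both laws $\|M\|\le1$ except with probability at most $e^{-k/2}$ [7, Theorem II.13]. Under $\mathcal G_k$ we have $\Pr(\|X^{-1}\|\ge t)\le2.35\sqrt k/t$ [21]. Moreover, $1/\|X^{-T}e_1\|$ is the distance from the first column to the span of the others, so it is the modulus of a standard normal variable.

Under $\mathcal S_k$ the left and right null directions are uniformly distributed. For a uniform unit vector $z$, the density of $\sqrt k\,z_1$ is at most $1/\sqrt{2\pi}$. It follows that $M$ is regular under $\mathcal G_k$, and degenerate under $\mathcal S_k$, with probability at least $0.95$. The acceptance probabilities of the algorithm under the two laws therefore differ by more than $1/4$.

Now fix the random choices of the algorithm, and suppose that it makes $q\le k/20$ queries. Let the first be $Xv$ with $\|v\|=1$; a product with $X^T$ is handled by transposing. Write $Xv=\chi a$ with $\chi>0$ and $\|a\|=1$. Complete $a$ and $v$ to orthogonal matrices $U$ and $V$ by a fixed rule, so that
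$$U^TXV=\begin{bmatrix}\chi&h^T\\0&X'\end{bmatrix}.$$
Under $\mathcal G_k$ the quantities $a,\chi,h,X'$ are independent. Here $a$ is uniform, $h$ is standard Gaussian, $X'\sim\mathcal G_{k-1}$, and $\chi$ has the chi distribution with $k$ degrees of freedom.

Under $\mathcal S_k$ the same is true, except that $X'\sim\mathcal S_{k-1}$ and $\chi$ has $k-1$ degrees of freedom. To see this, choose an orthogonal $R$, depending only on $Zv$, with $R^TZv=\chi e_1$. The other columns of $R^TZV$ are independent standard Gaussians. The matrix $\widetilde Q=Q\,\mathrm{diag}(R,1)$ is Haar distributed, is independent of $Z$, and has first column $a$. Hence $U^T\widetilde Q=\mathrm{diag}(1,Q')$, with $Q'$ Haar distributed and independent of $a$.

Reveal $(a,\chi,h)$ to the algorithm. This answers the first query, and each later query can then be answered by one product with $X'$ or its transpose. By induction, the output is a function of $q$ independent triples $(a_j,\chi_j,h_j)$, $k-q<j\le k$, and it is the same function under both laws. Only the laws of the $\chi_j$ differ.

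With expectations taken under $\mathcal G_k$, the likelihood ratio is $L=\prod_j\big(\chi_j^{-1}/\mathbb E\chi_j^{-1}\big)$. We have $\mathbb E\chi_j^{-2}=1/(j-2)$, and $\mathbb E\chi_j^{-1}\ge j^{-1/2}$ by Jensen's inequality. Thus
$$\mathbb EL^2\le\prod_{j=k-q+1}^k\frac j{j-2}=\frac{k(k-1)}{(k-q)(k-q-1)}\le1.11 .$$
The total variation distance is at most $\frac12(\mathbb EL^2-1)^{1/2}<1/4$, which is a contradiction. □

For the second lemma, let $w=(m_{12},m_{21},M_{22})$ range over the Euclidean ball $\mathcal W$ of radius $1/4$ about $(0,0,I_{k-1})$. For $0\le\zeta\le1/2$ put
$$M(w,\zeta)=\begin{bmatrix}m_{12}^TM_{22}^{-1}m_{21}+\zeta&m_{12}^T\\m_{21}&M_{22}\end{bmatrix}.$$
These matrices have norm at most 2. The first row of $M(w,0)$ is a combination of the others, and $M(w,0)$ has a unit null vector $z$ with $|z_1|\ge1/2$. For $\zeta>0$, block inversion gives $\|M(w,\zeta)^{-1}\|\le2/\zeta$.

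We use Bini's theorem that the border rank of $l\times l$ matrix multiplication is at least $l^\omega$, and the fact that $\omega$ is the same over $\mathbb R$ and $\mathbb C$ [4, Chapter 15].

LEMMA 3.2. *For each $k\ge3$ there is a $\delta_k\in(0,1/2]$ with the following property. Suppose that a randomized algorithm takes as inputs any affine functions of $M$. Suppose that for every $w\in\mathcal W$ it rejects $M(w,0)$ and accepts $M(w,\delta_k)$, each with probability at least $2/3$. Then it uses at least $ck^\omega$ operations.*

PROOF. Suppose that algorithms of cost at most $T$ exist for a sequence of gaps $\delta\to0$. It suffices to show that $T\ge ck^\omega$. Steps 3 and 5 below follow [1, 2].

*Step 1: a polynomial for each path.* A *program* is a sequence $g_1,\dots,g_s$ in which each term is an affine function of a $k\times k$ matrix $X$, a sum or product of two earlier terms, or a square root of an earlier term.

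By inserting sign tests we may assume that our trees never perform an undefined operation. Store each number as $N/D$ with $D>0$, using
$$\frac{N_1/D_1}{N_2/D_2}=\frac{N_1D_2N_2}{D_1N_2^2},\qquad \sqrt{N/D}=\frac{\sqrt{ND}}D .$$
Each path then becomes a program of a common length $s=O(T)$, and each branching tests the sign of a term.

A *sheet* $\sigma$ of a program is a choice of one of the two roots at each square root, a double root being counted twice. It assigns to $g_i$ a value $g_{i\sigma}$ in an algebraic closure of $\mathbb C(X)$. The polynomial
$$\chi_i(t)=\prod_\sigma(t-g_{i\sigma})$$
is the characteristic polynomial of multiplication by $g_i$ in the algebra obtained by formally adjoining the square roots. That algebra is a free module over the polynomial ring. So the coefficients of $\chi_i$ are polynomials in $X$ and in the constants of the program.

Let $P_i(X)$ be the lowest nonzero coefficient of $\chi_i$. Up to sign, it is the product of the nonzero $g_{i\sigma}$. Put $P=\prod_iP_i$.

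Let $\mathcal P$ be the set of nonzero multiples of all such $P$, over programs of length $s$ with complex constants. There are finitely many shapes of program and finitely many positions for the lowest nonzero coefficients. Hence $\mathcal P$ is a constructible set of polynomials of bounded degree. It is invariant under $X\mapsto S_1XS_2$ for nonsingular $S_1,S_2$.

*Step 2: the closure $\overline{\mathcal P}$ contains a nonzero multiple of $\det X$.* Suppose that a real matrix $X_0$ follows a path for which $P(X_0)\ne0$. We claim that each term on the path is analytic near $X_0$, and that it either vanishes identically near $X_0$ or is nonzero at $X_0$.

The claim for the earlier terms makes $g_i$ analytic. Write $\chi_i(t)=t^j\widetilde\chi_i(t)$ with $\widetilde\chi_i(0)=P_i$. If $g_i\not\equiv0$ then $\widetilde\chi_i(g_i)\equiv0$, so $g_i(X_0)=0$ would imply $P_i(X_0)=0$. This proves the claim. Consequently all matrices near $X_0$ follow the same path.

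For each $\delta$, averaging gives a deterministic tree that answers differently at $M(w,0)$ and $M(w,\delta)$ for at least a third of $\mathcal W$, by measure. For each such $w$, the polynomial of some path must vanish somewhere on the segment between these two matrices.

The number of paths is bounded in terms of $T$. So some $P\in\mathcal P$ with unit coefficient norm satisfies $P(M(w,0))=O(\delta)$ on a set of $w$ whose measure is bounded below independently of $\delta$. Pass to a subsequence along which $P\to P_*\ne0$. The $w$ that lie in infinitely many of these sets form a set of positive measure, on which $P_*(M(w,0))=0$. Thus $P_*$ vanishes on the irreducible hypersurface $\det X=0$, and $\det X$ divides $P_*$.

*Step 3: $\overline{\mathcal P}$ contains a product of minors.* Let $\Delta_j$ be the leading principal minor of $X$ of order $j$, with $\Delta_0=1$, and write $\Delta^q=\prod_{j=1}^k\Delta_j^{q_j}$. Let $\mathcal V$ be the span of the polynomials $P_*(S_1XS_2)$.

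Give $x_{ij}$ the weight $a_i+a_j$, where $0<a_1<\dots<a_k$ are linearly independent over $\mathbb Q$. Let $d_0$ be the least weight of a monomial occurring in any element of $\mathcal V$. Some $P_*(S_1XS_2)$ has a nonzero part $P_0$ of this weight. With $D_t=\mathrm{diag}(t^{a_i})$,
$$P_0(X)=\lim_{t\to0^+}t^{-d_0}P_*(S_1D_tXD_tS_2),$$
so $P_0\in\mathcal V\cap\overline{\mathcal P}$.

If $L$ is unit lower triangular and $U$ is unit upper triangular, then $P_0(LXU)-P_0(X)$ lies in $\mathcal V$ and involves only weights below $d_0$. It is therefore zero. By the LDU factorization, $P_0(X)=P_0(\mathrm{diag}(\Delta_j/\Delta_{j-1}))$. On diagonal matrices $P_0$ is a single monomial, because the $a_i$ are independent. Hence $P_0$ is a constant multiple of some $\Delta^e$. Since $\det X$ divides every element of $\mathcal V$, we have $e_k\ge1$.

*Step 4: selecting a sheet.* A point in the closure of the image of a morphism of complex varieties is a limit along a formal Laurent curve in the domain; see [4, Chapter 20]. So there is a program of length $s$, whose constants are Laurent series in $\epsilon$, such that the leading coefficient of $P$ with respect to $\epsilon$ is a constant multiple of $\Delta^e$.

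Let $\mathcal R$ be the ring of germs at $X=I$ generated by $\mathbb C[X]$ and all rational powers of the $\Delta_j$. In LDU coordinates, $\mathcal R$ is a polynomial ring over the group algebra of $\mathbb Q^k$. It is thus a domain, and its units are the nonzero constant multiples of the $\Delta^q$, $q\in\mathbb Q^k$.

We claim that every nonzero $g_{i\sigma}$ is a Puiseux series in $\epsilon$ over $\mathcal R$ whose leading coefficient is a unit. If this holds for the earlier terms, then each $g_{i\sigma}$ has coefficients in $\mathcal R$; for a square root use the binomial series. The product of the leading coefficients of the nonzero $g_{i\sigma}$ is, up to sign, the leading coefficient of $P_i$. That divides the unit $\Delta^e$, and the claim follows.

Let $q(i,\sigma)\in\mathbb Q^k$ be the exponent of this unit, and set $q(i,\sigma)=0$ if $g_{i\sigma}=0$. These vectors sum to $e$. We can therefore fix a sheet on which $q_k(i)\ne0$ for some $i$, and we drop $\sigma$ from the notation.

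For each $j$, the first nonzero member of $q_j(1),\dots,q_j(s)$, if there is one, is positive. To see this, let $\mathcal R_j$ be generated by $\mathbb C[X]$ and the rational powers of the minors other than $\Delta_j$. As long as all earlier terms have $q_j=0$, the same induction puts the coefficients of the next term in $\mathcal R_j$. Now $\mathcal R_j$ is integral over the integrally closed ring $\mathbb C[X][\Delta_{j'}^{-1}:j'\ne j]$. Taking an integer power of $\Delta^q$ shows that $\Delta^q\in\mathcal R_j$ forces $q_j\ge0$.

Consequently, for a large enough real number $\Lambda$, the vector $\bar q=\sum_i\Lambda^{s-i}q(i)$ satisfies $\bar q\ge0$ and $\bar q_k>0$.

*Step 5: extracting a matrix product.* Put $X=I+H$, and regard the terms as power series in $H$ over the field of Puiseux series in $\epsilon$. Summing over the nonzero terms, define
$$\Phi=\sum_i\Lambda^{s-i}\log\frac{g_i(I+H)}{g_i(I)}=\sum_j\bar q_j\log\Delta_j(I+H)+o(1),$$
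where $o(1)$ denotes positive powers of $\epsilon$.

Let $J$ be the ideal generated by the square of the linear part of each term and, for each multiplication, the product of the linear parts of its factors. By induction, the homogeneous parts of degree at least 2 of each term lie in $J$, and so do those of $\Phi$. The cubic part of $\Phi$ is therefore a sum of at most $2s$ products of three linear forms.

Let $l=\lfloor k/3\rfloor$. Take $H$ to be zero except for the trailing principal block
$$\begin{bmatrix}0&Y_1&0\\0&0&Y_2\\Y_3&0&0\end{bmatrix},\qquad Y_i\in\mathbb C^{l\times l}.$$
Then $\Delta_j=1$ for $j\le k-l$, and the last $l$ minors are the leading principal minors of $I+Y_3Y_1Y_2$. So the cubic part of $\Phi$ is $\operatorname{trace}(DY_3Y_1Y_2)+o(1)$, where $D$ is diagonal with entries at least $\bar q_k>0$.

In a product of three linear forms, the part that is trilinear in $Y_1,Y_2,Y_3$ has rank at most 6. Hence $l\times l$ matrix multiplication has border rank at most $12s$. Thus $l^\omega\le12s=O(T)$. □

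## 4 The LS and LSS problems.

Our test is based on the following polynomial.

LEMMA 4.1. *For $L,\phi>0$ and odd $j$ there is a polynomial $q$ of degree $(j-1)/2$, with $q(0)=1$, such that*
$$(1-q(\lambda))^2+\frac\lambda{\phi^2}q(\lambda)^2\le\Big(1+\frac{L^2}{j^2\phi^2}\Big)\frac\lambda{\lambda+\phi^2},\qquad0\le\lambda\le L^2 .$$

PROOF. Let $T_j$ be the Chebyshev polynomial, and put $\pi(\sigma)=\mathrm i\phi\,T_j(\sigma/L)/T_j(\mathrm i\phi/L)$. This is a real odd polynomial. Since $|T_j(\mathrm it)|\ge jt$ for $t>0$, we have $|\pi|\le L/j$ on $[0,L]$.

The even polynomial $\phi^2+\sigma\pi(\sigma)$ vanishes at $\mathrm i\phi$, so it equals $(\sigma^2+\phi^2)q(\sigma^2)$ for a polynomial $q$ with $q(0)=1$. With $\lambda=\sigma^2$, the left-hand side of the required inequality is
$$\frac{\sigma^2\big[(\sigma-\pi)^2+(\phi+\sigma\pi/\phi)^2\big]}{(\sigma^2+\phi^2)^2}=\Big(1+\frac{\pi(\sigma)^2}{\phi^2}\Big)\frac\lambda{\lambda+\phi^2}.\qquad\square$$

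For the lower bounds, let $M\in\mathbb R^{k\times k}$ with $\|M\|\le2$ and $n\ge2k+1$. Let $h\ge1$, $0<\epsilon\le1/h$ and $0<\mu\le1$. Define
$$A=\begin{bmatrix}\epsilon I_k&M&0\\0&D&0\\0&0&I_{n-2k}\\0&0&0\end{bmatrix},\qquad D=\epsilon\,\mathrm{diag}(h,1,\dots,1),\tag{4.1}$$
$$y=e_n,\qquad r=\epsilon\big(\mu e_{k+1}+\sqrt{1-\mu^2}\,e_{n+1}\big),\qquad b=e_n+r,\qquad\alpha=1 .$$
This instance is normalized, $A$ is upper triangular, and only $A$ depends on $M$.

The matrix $M$ enters $A^+$ only through the block $-\epsilon^{-1}MD^{-1}$. Hence $\|A^+\|\le3/\epsilon^2$, and each of the four kinds of query can be answered by one product with $M$ or $M^T$. The backward error, in contrast, depends on $M^{-1}$.

LEMMA 4.2. *For the instance (4.1):*

(a) *if $M$ is nonsingular then $\eta$ and $\beta_S$ are at most $5\mu\epsilon^2h\|M^{-T}e_1\|$;*

(b) *if $Mz=0$ and $\|z\|=1$ then $\eta$ and $\beta_S$ are at least $\mu\epsilon\min\{1,h|z_1|\}/6$.*

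PROOF. We have $\phi=\epsilon$ and $A^Tr=\mu\epsilon^2h\,e_{k+1}$. By (2.1), $\beta_S=\psi_+\le\psi_0=\eta$.

For (a), let $x$ have first block $\mu\epsilon^2hM^{-T}e_1$ and be zero elsewhere. Then $\|A^Tr-A^Tx\|=\epsilon\|x\|$, so $G(x,A^Tr)=\sqrt2\|x\|$. Now apply Lemma 2.1.

For (b), let $\tilde z=(0,z,0)$, which is orthogonal to $y$. By (2.2) and the Cauchy–Schwarz inequality, for either cone,
$$\nu_{\mathcal C}^2\ge\frac{(\tilde z^TA^Tr)^2}{\|A\tilde z\|^2+\epsilon^2}\ge\mu^2\epsilon^2\frac{h^2z_1^2}{h^2z_1^2+2}.$$
Lemma 2.1 again gives the result. □

THEOREM 4.3. *Let $0<100u\le\tau\le1$ and $1\le\kappa\le\infty$, and put*
$$N=\min\{n,\ u/\tau^2,\ \sqrt\kappa\,u/\tau\}.$$
*Consider the LS problem or the LSS problem, on normalized instances with $\|A^+\|\le\kappa$.*

(a) *There is a deterministic $(u,\tau)$-test using at most $C(N+1)$ queries. For $\kappa=\infty$ it uses only $A$ and $A^T$.*

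(b) *Every randomized $(u,\tau)$-test uses at least $cN-2$ queries, even if $A$ is known to be upper triangular.*

PROOF. (a) With $n$ queries we can read $A$, so only the other two terms in $N$ need attention. Compute $r$ and $A^Tr$. The case $\phi=0$ is settled by (2.1), so assume $\phi>0$.

Fix an odd $j$. For $a\in\mathbb R^n$ put $\bar a=(A^+)^Ta$, so that $a=A^T\bar a$, and define
$$x_1(a)=(I-q_1(AA^T))\bar a,\qquad x_2(a)=q_2((AA^T)^+)\bar a .$$
Here $q_1$ and $q_2$ come from Lemma 4.1, with $(L,\phi)$ taken as $(3,\phi)$ and $(\kappa,1/\phi)$ respectively. We use $x_2$ only if $\kappa<\infty$. Both maps are linear and cost $O(j)$ queries. Since $q_1(0)=1$, the first has the form $A\tilde q(A^TA)a$ for a polynomial $\tilde q$, and it does not need $A^+$.

Expand $\bar a$ in left singular vectors of $A$, and consider a component with singular value $\sqrt\lambda$. In $\min_xG(x,a)^2$, $G(x_1(a),a)^2$ and $G(x_2(a),a)^2$, its square is multiplied by, respectively,
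$$\frac\lambda{\lambda+\phi^2},\qquad(1-q_1(\lambda))^2+\frac\lambda{\phi^2}q_1(\lambda)^2,\qquad\frac\lambda{\phi^2}\Big[(1-q_2(\lambda^{-1}))^2+\frac{\phi^2}\lambda q_2(\lambda^{-1})^2\Big].$$
Take $x=x_1$ if $3/\phi\le\kappa\phi$, and $x=x_2$ otherwise. Lemma 4.1 gives, for every $a$,
$$G(x(a),a)^2\le\Big(1+\frac{\min\{3/\phi,\kappa\phi\}^2}{j^2}\Big)\min_xG(x,a)^2 .\tag{4.2}$$

For each cone compute
$$V=\min\Big\{\phi,\ \min_{w\in\mathcal C}G\big(x(A^Tr-w),A^Tr-w\big)\Big\}.$$
By linearity this needs only $x(A^Tr)$, $x(y)$ and their products with $A^T$. Write $\nu=\nu_{\mathcal C}$. Since $G(r,A^Tr)=\phi$, we have $\nu\le V$.

From (4.2) and $V\le\phi$ we get $V^4\le\nu^2V^2+9\nu^2/j^2$, and hence $V^2\le\nu^2+3\nu/j$. Also $\min\{3/\phi,\kappa\phi\}^2\le3\kappa$. Therefore
$$\nu^2\le V^2\le\nu^2+\min\{3\nu/j,\ 3\kappa\nu^2/j^2\}.\tag{4.3}$$

If $\psi_{\mathcal C}\le u$ then $\nu\le3u$. So (4.3) gives $V\le\tau/6$ provided that $j\ge C\min\{u/\tau^2,\sqrt\kappa\,u/\tau\}$. Conversely, $V\le\tau/6$ implies $\psi_{\mathcal C}\le\tau/2$.

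For the LS problem, accept if $V\le\tau/6$ for the zero cone. For the LSS problem, accept if, for one of the two cones, $V\le\tau/6$ and the corresponding change of $\alpha$ in (2.1) is at most $u$. Reject otherwise.

(b) Use (4.1) with
$$\epsilon=\max\{240\tau,\sqrt{3/\kappa}\},\qquad\mu=\frac{240\tau}\epsilon,\qquad k=\Big\lfloor\min\Big\{\frac{n-1}2,\frac u{144000\,\tau\epsilon}\Big\}\Big\rfloor,\qquad h=\sqrt k .$$
If $k<40$ then $N$ is bounded by an absolute constant and there is nothing to prove. Otherwise $\epsilon h\le1$ and $\|A^+\|\le\kappa$.

By Lemma 4.2, the backward error is at most $600\mu\epsilon^2k\le u$ for regular $M$, and at least $\mu\epsilon/240=\tau$ for degenerate $M$. Lemma 3.1 shows that more than $k/20$ queries are needed. □

The constants are crude, but the lower bound already applies at ordinary tolerances. For $u=10^{-16}$, $\tau=10^{-14}$ and $\kappa=\infty$, the proof gives more than $(n-2)/40$ queries whenever $100\le n\le50000$. The LS problem itself is solved by the single query $A^+b$.

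For $j=1$ and the zero cone, the two values of $G$ in the proof are Stewart's bounds $\|A^Tr\|/\|r\|$ and $\|AA^+r\|$, which are analysed in [13]. So no fixed number of further products improves on these bounds and $\|r\|$ by more than a constant factor in the worst case.

The same thresholds appear when the algorithm may inspect the entries of $A$.

THEOREM 4.4. *Let $n\ge7$, $0<u<\tau\le1$ and $1\le\kappa\le\infty$. Consider the LS problem or the LSS problem, on normalized instances with $\|A^+\|\le\kappa$.*

(a) *There is a deterministic $(u,\tau)$-test using $O(mn)$ operations if $\tau\ge C\sqrt u$, or if $A$ is upper triangular and $\tau\ge C\sqrt\kappa\,u$. If $\tau\ge100u$ there is one using $O(mn^{\omega'-1})$ operations, for any fixed $\omega'>\omega$.*

(b) *There is a $\gamma_n>0$, depending only on $n$, such that if*
$$\tau\le\gamma_n\min\{\sqrt u,\ \sqrt\kappa\,u\}$$
*then every randomized $(u,\tau)$-test uses at least $cn^\omega$ operations, even if $A$ is known to be upper triangular.*

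PROOF. (a) For the first statement take $j=1$ in the preceding proof, using only $x_1$ when $\tau\ge C\sqrt u$. For the second, form and invert $A^TA+\phi^2I$ by fast matrix multiplication. Then evaluate $\nu_{\mathcal C}$ from (2.2) and use it in place of $V$.

(b) Use (4.1) with $k=\lfloor(n-1)/2\rfloor$, $M=M(w,\zeta)$ and
$$h=1,\qquad\epsilon=\max\{12\tau,\sqrt{3/\kappa}\},\qquad\mu=12\tau/\epsilon .$$
For small enough $\gamma_n$ the hypothesis gives $120\tau\epsilon\le\delta_ku$, and in particular $\epsilon\le1$. By Lemma 4.2 the backward error is at least $\tau$ when $\zeta=0$. It is at most $10\mu\epsilon^2/\delta_k\le u$ when $\zeta=\delta_k$. The data are affine in $M$, so Lemma 3.2 applies. □

COROLLARY 4.5. *Fix $m>n\ge7$, and let $\Theta$ be nondecreasing with $\Theta(t)=o(\sqrt t)$ as $t\to0$. Suppose that on every normalized instance with upper triangular $A$ an algorithm returns, with probability at least $2/3$, a number $\widehat\eta$ such that*
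$$\eta\le\widehat\eta\le\Theta(\eta).$$
*Then it uses at least $cn^\omega-2$ operations. The same holds for $\beta_S$.*

PROOF. Take $\kappa=\infty$ and $\tau=\gamma_n\sqrt u$, with $u$ so small that $\max\{u,\Theta(u)\}<\tau\le1$. Accepting when $\widehat\eta<\tau$ gives a $(u,\tau)$-test. □

The corollary covers every estimate that is correct to within a factor depending only on the dimensions. It also shows that having an unpivoted QR factorization does not help, since the hard matrices are already triangular. On those matrices back substitution solves the LS problem in $O(n^2)$ operations.

Pivoting does help. Suppose that $AP=QDU$, with $P$ a permutation, $Q^TQ=I$, $D$ diagonal and $U$ unit upper triangular. Then
$$P^T(A^TA+\phi^2I)P=U^T\big(D^2+\phi^2(UU^T)^{-1}\big)U .$$
By (2.2), the quantity $\tilde\nu=\|(D^2+\phi^2I)^{-1/2}DQ^Tr\|$ satisfies
$$\tilde\nu/\|U^{-1}\|\le\nu_{\{0\}}\le\|U\|\,\tilde\nu .\tag{4.4}$$
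Column pivoting ensures that $|u_{ij}|\le1$, so both norms are bounded in terms of $n$ alone. Given the factors, $\tilde\nu$ costs $O(mn)$ operations.

## 5 The LSE problem.

With equality constraints the Lagrange multiplier is an unknown vector, and even the exact solution is hard to recognize.

Let $2\le k\le p$. Let $M\in\mathbb R^{k\times k}$, with $\|M\|\le2$, have first row $m_1^T$ and remaining rows $M_2$. Define
$$A=\begin{bmatrix}[\,m_1^T\ \ 0\,]\\I_n\\0\end{bmatrix},\qquad B=\begin{bmatrix}M_2&0&0\\0&0&I_{p-k+1}\end{bmatrix},\tag{5.1}$$
$$y=e_n,\qquad b=e_1+e_{n+1},\qquad d=e_p .$$
This instance is normalized, with $r=e_1$ and $r_B=0$. Each query can be answered by one product with $M$ or $M^T$.

LEMMA 5.1. *If the first row of $M$ is a linear combination of the others then $y$ solves (5.1) exactly. In all cases $\beta_E\ge\sigma/7$, where $\sigma=\min\{1,\sigma_{\min}(M)\}$.*

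PROOF. Under the first hypothesis $A^Tr=(m_1,0)$ lies in the range of $B^T$, so $y$ is a solution.

For the second statement we may assume that $\beta_E<e\le1$. Take $z=(v,\xi)$ from Lemma 2.2 and put $z_0=(e_1,\xi)$. The first row of $A$ and the rows of $B$ form the matrix $\mathrm{diag}(M,I)$, padded with zero columns. Hence
$$\sigma\|z_0\|\le\|K^Tz_0\|\le\|K^Tz\|+3\sqrt2e\le e(\|z_0\|+\sqrt2e)+3\sqrt2e .$$
Since $\|z_0\|\ge1$, this gives $\sigma\le7e$. Let $e$ decrease to $\beta_E$. □

For the upper bound we need two standard facts about Krylov methods. Let $W$ be a linear map on a space of dimension $N$, with $\|W\|\le5$, and let $0<t<1$.

**(K1)** With probability at least $2/3$, $O(t^{-1}\log(2N))$ products with $W$ and $W^T$ yield a unit vector $a$ such that
$$\|Wa\|\le\min_{\|z\|=1}\|Wz\|+t .$$
Indeed, $j$ Lanczos steps from a uniformly random start miss the largest eigenvalue of a positive definite matrix by a relative error greater than $\varepsilon$ with probability at most $1.648\sqrt N\,e^{-(2j-1)\sqrt\varepsilon}$ [17]. Apply this to $26I-W^TW$ with $\varepsilon=t^2/26$.

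**(K2)** Given a vector $h$, $O(t^{-1})$ products yield an $x$ such that
$$\|h-Wx\|\le\|h-Wx_*\|+t\|x_*\|\quad\text{for every }x_* .$$
Indeed, for odd $j\ge5/t$ define $q(\sigma^2)=\pm5T_j(\sigma/5)/(j\sigma)$, with the sign chosen so that $q(0)=1$. On $[0,5]$ we have $|q(\sigma^2)|\le1$ and $|\sigma q(\sigma^2)|\le t$. Take the Krylov iterate whose residual is $q(WW^T)h$.

The bound (2.3) is not convex in $z$, because it rewards a large multiplier. We deal with this by guessing the norm of $z$. Once the norm is fixed, the search splits into one problem of type (K1) and one of type (K2).

THEOREM 5.2. *Consider normalized LSE instances, and let $0\le u<\tau\le1$.*

(a) *If $\tau\ge100u$, there is a randomized $(u,\tau)$-test using at most*
$$C\min\{n,\ \tau^{-1}\log(m+p)\log(2/\tau)\}$$
*queries. It never accepts an instance with $\beta_E\ge\tau$.*

(b) *Every randomized $(u,\tau)$-test uses at least $c\min\{p,1/\tau\}-2$ queries, even if $u=0$.*

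PROOF. (a) We can read $A$ and $B$ with $n+p$ queries, so it remains to prove the second bound. Put $t=\tau/50$. Reject if $\|r_B\|>t$. Otherwise accept if $\phi\le2t$. Lemma 2.2 justifies both decisions, so assume that $\|r_B\|\le t$ and $\phi>2t$.

For $z=(v,\xi)$ define $\ell(z)=r^Tv/\phi^2$. Let $\Pi$ be the orthogonal projector onto $\{(v,0):r^Tv=0\}$, and put $z_r=(r,0)$. If $\ell(z)>0$, then (2.3) applied to $z/\ell(z)$ gives
$$\beta_E\le\frac{\|\Pi z\|}{\ell(z)}+t+\sqrt2\,\frac{\|K^Tz\|}{\|z\|}.\tag{5.2}$$
The test generates the following candidates $z$. It accepts if the right-hand side of (5.2) is less than $\tau$ for one of them, and rejects otherwise.

1. Apply (K1) to $K^T$ restricted to $\ker\Pi$. Choose the sign of the resulting vector $a$ so that $\ell(a)\ge0$. The candidate is $a+tz_r/\phi$.

2. For each $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho\ge t$, put
$$W_\rho=\begin{bmatrix}K^T\\\rho\Pi\end{bmatrix},\qquad\|W_\rho\|\le\sqrt{19}<5 .$$
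Apply (K1) to $W_\rho$, obtaining a unit vector $a_\rho$ with $\ell(a_\rho)\ge0$. Apply (K2) to $W_\rho$ restricted to $\ker\ell$, with $h=-W_\rho z_r$, and put $z_\rho=z_r+x$. The candidates are $z_\rho$ and $z_\rho+2\rho a_\rho$.

The number of queries is as stated, and acceptance implies $\beta_E<\tau$.

Now suppose that $\beta_E\le u$, so that $\beta_E<t/\sqrt2$. Lemma 2.2 gives a $z_*=(v,\xi)$ with $\|v-r\|\le t$ and $\|K^Tz_*\|\le t\|z_*\|$. As $\phi>2t$, we have $\ell(z_*)>1/2$. After rescaling $z_*$,
$$\ell(z_*)=1,\qquad\|\Pi z_*\|\le2t,\qquad\|K^Tz_*\|\le t\|z_*\|,\qquad\|z_*\|\ge\phi>2t .$$

Suppose first that $\|z_*\|>2$. The vector $z'=z_*-\Pi z_*$ lies in $\ker\Pi$ and satisfies
$$\|z'\|\ge(1-t)\|z_*\|,\qquad\|K^Tz'\|\le t\|z_*\|+6t\le5t\|z'\| .$$
So with probability at least $2/3$ we have $\|K^Ta\|\le6t$. The candidate $z$ in item 1 then has $\Pi z=0$, $\ell(z)>0$, $\|z\|\ge1$ and $\|K^Tz\|\le9t$. The right-hand side of (5.2) is at most $14t$.

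Suppose next that $\|z_*\|\le2$. One of the values of $\rho$ satisfies $\rho\le\|z_*\|\le2\rho$, and for this value
$$\|W_\rho z_*\|\le t\|z_*\|+2\rho t\le3t\|z_*\| .$$
So with probability at least $2/3$ we have $\|W_\rho a_\rho\|\le4t$.

The vector $x_*=z_*-z_r$ is the orthogonal projection of $z_*$ onto $\ker\ell$. Hence (K2) gives
$$\|W_\rho z_\rho\|\le\|W_\rho z_*\|+t\|z_*\|\le8t\rho .$$
Both candidates therefore satisfy $\ell(z)\ge1$ and $\|W_\rho z\|\le16t\rho$. They are a distance $2\rho$ apart, so one of them has $\|z\|\ge\rho$. For that one $\|\Pi z\|\le16t$ and $\|K^Tz\|\le16t\|z\|$. The right-hand side of (5.2) is then at most $40t<\tau$.

(b) Use (5.1) with $k=\lfloor\min\{p,1/(2520\tau)\}\rfloor$. We may assume that $k\ge40$. By Lemma 5.1, $\beta_E=0$ for degenerate $M$, and $\beta_E\ge1/(2520k)\ge\tau$ for regular $M$. Now apply Lemma 3.1. □

The two bounds agree up to logarithmic factors when $p\ge n/2$ or $p\ge1/\tau$. When the test accepts through (5.2), the proof of Lemma 2.2 supplies explicit perturbations of $A$, $b$, $B$ and $d$. The test thus gives a guaranteed alternative to the direct search over constraint perturbations used in [6].

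THEOREM 5.3. *For each $p\ge3$ there is a $\gamma'_p>0$ such that every randomized $(u,\tau)$-test for the LSE problem with $0\le u<\tau\le\gamma'_p$ uses at least $cp^\omega$ operations. This holds even on normalized instances in which $By=d$ and both $A$ and $B$ have condition number less than 3.*

PROOF. Use (5.1) with $k=p$ and $M=M(w,\zeta)$. The singular values of $A$ lie in $[1,\sqrt5]$ and those of $B$ lie in $[3/4,5/4]$. By Lemma 5.1, $y$ is exact when $\zeta=0$, and $\beta_E\ge\delta_p/14$ when $\zeta=\delta_p$. Put $\gamma'_p=\delta_p/14$ and apply Lemma 3.2 with the two answers interchanged. □

The proof applies to any upper bound on $\beta_E$ that vanishes at the exact solution. In particular, it applies to the bound $\beta^U$ of Cox and Higham [6], and to any estimate of $\beta^U$ that is guaranteed to within a constant factor.

## 6 Conclusions.

For normalized data and $\tau\ge100u$, we have determined the number of matrix–vector products needed to test backward stability. The result is sharp up to constants for the LS and LSS problems, and up to logarithmic factors for the LSE problem with $p\ge n/2$. Without a bound on the condition number, $j$ products can in the worst case confirm only a backward error of order $\sqrt{u/j}$ for an LS solution whose true backward error is $u$, as long as $j$ is small compared with $n$ and $1/u$. For the LSE problem the corresponding figure is $1/j$, as long as $j$ is small compared with $p$, even for the exact solution.

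In exact real arithmetic, and for $m=O(n)$, reliable estimation of the LS and LSS backward errors has exactly the exponent of matrix multiplication. This explains why the estimates in the literature are either cheap or reliable. Unless $\omega=2$, a test with both properties must receive more from the solver than the solution and an unpivoted factorization. Pivoted factors suffice for the LS problem, by (4.4). For the LSE problem a suitable vector $z$ in (2.3) certifies a small backward error.

The arithmetic lower bounds have two limitations. The thresholds $\gamma_n$ and $\gamma'_p$ come from a compactness argument and may be extremely small, so at a prescribed working precision only the query bounds are informative. Also, the bound $n^\omega$ says nothing for matrices so tall that $mn\ge n^\omega$. We do not know whether a deterministic LS test must then pay the full cost of forming $A^TA$.
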